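\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\no}[1]{\overline{#1}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\I{\mathcal{I}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\prev{\mathbb{P}}
\def\ex{\mathbb{E}}
\def\ind{\mathbf{1}}

\title{Probabilistic entailment and the uniqueness of conjoined conditionals
under independent repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniqueness of conjoined conditionals under independent repetition}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gilio, Pfeifer, and Sanfilippo proved a deduction theorem: a p-consistent pair
of premises p-entails a conclusion exactly when the conclusion, given the
conjunction of the premises, equals 1. The prevision of their conjunction is
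given by McGee's disputed formula. In this paper we prove a converse. We
consider any additive conjunction, for antecedents of positive probability,
which gives each single conditional its conditional probability and satisfies
the deduction theorem for at most two premises. We show that its deviations
from McGee's formula are square summable along any sequence of independent
experiments, if each conjunction has at most $n$ members and all antecedents
have probability at least $p>0$. The sum is $O(np^{-1}\log(2/p))$. Hence, if
indefinitely many independent repetitions of an experiment are evaluated alike,
the formula holds exactly. Square summability is optimal, and so is the
dependence on $p$, up to the logarithm. Then, we show that on an atomless,
countably additive probability space, stationarity forces the formula if and
only if the dynamics is weakly mixing. Under the stronger assumption of
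invariance under refinement we derive the whole payoff table of the
conjunction, zero probabilities included. Finally, under countable additivity,
we extend the deduction theorem to countably many premises.
\end{abstract}

\section{Introduction}
The probabilistic theory of conditionals of Adams (1975) has two parts. The
first is the \emph{thesis} that the degree of belief in \emph{if $H$, then $E$}
is $P(E|H)$. The second is a logic, probabilistic entailment (p-entailment).
Neither part mentions the degree of belief in a \emph{conjunction} of
conditionals.

McGee (1989) derived a formula for this degree of belief from a principle of
independence: a conjunction of conditionals is stochastically independent of
every event which excludes all its antecedents. The same formula holds in the
sequence models of van Fraassen (1976) and Kaufmann (2009). In the setting of
coherence, Gilio and Sanfilippo (2014, 2019) obtained it from a table of
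payoffs, which defines the conjunction as a random quantity. In each case a
further assumption is added to Adams's theory, and the result has been
contested (Lance, 1991; see also Bradley, 2012). For an example of the disputed
kind, let two fair coins be tossed independently and consider
\begin{quote}
(I) \emph{If the first coin lands heads then the second lands heads, and if the
first coin lands tails then the second lands heads.}
\end{quote}
The formula gives $1/4$. Yet the two conjuncts seem to stand or fall together,
which suggests a larger value.

Gilio, Pfeifer, and Sanfilippo (2018) found a logical property of this
conjunction $\C$. A p-consistent family $\F$ of one or two conditional events
p-entails $E|H$ if and only if the iterated conditional $(E|H)|\C(\F)$ equals
1. Gilio and Sanfilippo (2021) extended this \emph{deduction theorem} to all
finite families (for further versions see Gilio, Over, Pfeifer, \& Sanfilippo,
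2023). It is natural to ask the converse question. Can a critic of McGee's
formula keep the thesis, the additivity of degrees of belief, and the deduction
theorem, while choosing other values for sentences like (I)?

For an isolated experiment this is possible (Example~\ref{EX:COINS}). Our main
result shows that it cannot be done systematically. Let $c(\F)$ be any
evaluation of conjunctions with the three properties just listed, and let
$x(\F)$ be the prevision of $\C(\F)$. Suppose that the families
$\F_1,\F_2,\ldots$ concern independent experiments, have at most $n$ members,
and have antecedents of probability at least $p>0$. Then
\begin{equation}\label{EQ:MAIN}
\sum_t\big(c(\F_t)-x(\F_t)\big)^2\;\leq\;160\,n\,L\log L,
\qquad L=\lceil 2/p\rceil .
\end{equation}
The bound does not depend on the number of experiments. Only the ordinary
events of the experiments are assumed to be independent; no independence is
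assumed of any conditional. Moreover, $c$ may depend on causal structure,
context, or anything else besides probabilities. If these features are
reproduced when the experiment is repeated, so that $c(\F_t)$ does not depend
on $t$, then (\ref{EQ:MAIN}) forces $c(\F_t)=x(\F_t)$. In this sense McGee's
principle of independence follows from the deduction theorem.

The closest earlier result known to us is due to Cantwell (2022). He showed
that the intuitions behind the published counterexamples conflict with the
thesis and the laws of probability, and he gave a new axiomatization of McGee's
measures, again based on an independence principle. Inequality (\ref{EQ:MAIN})
excludes \emph{every} repeatable deviation, however small, without such a
principle. Our proof uses two known ideas. The first is that the atoms of a
Boolean algebra of conditionals are rankings (Flaminio, Godo, \& Hosni, 2020).
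The second is the inversion of choice probabilities in random utility theory
(Block \& Marschak, 1960; Falmagne, 1978). The new step is to derive from them
an entropy bound which does not depend on the size of the algebra, and to
distribute this entropy among the experiments. Independent products have also
been used, in a different way, to characterize the Boltzmann distribution
(Sandomirskiy \& Tamuz, 2025).

The paper is organized as follows. Section~\ref{SECT:PREL} contains
preliminaries. In Section~\ref{SECT:ADM} we describe the conjunctions which
satisfy the deduction theorem. In Section~\ref{SECT:MAIN} we prove
(\ref{EQ:MAIN}) and examine its sharpness. In Section~\ref{SECT:INV} we replace
repetition by two other kinds of invariance; the second also covers antecedents
of probability zero. In Section~\ref{SECT:COUNT} we consider countably many
premises.

\section{Preliminaries}\label{SECT:PREL}
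An event and its indicator are denoted by the same symbol. We write $AB$,
$A\vee B$, and $\no{A}$ for conjunction, disjunction, and negation, and
$\Omega$ for the sure event. For $H\neq\emptyset$, the conditional event $E|H$
is true on $EH$, false on $\no{E}H$, and void on $\no{H}$. We identify it with
$EH|H$, and we call $\no{E}|H$ its negation. Families of conditional events are
finite sets, except in Section~\ref{SECT:COUNT}. For the theory of coherent
assessments we refer to Coletti and Scozzafava (2002).

\begin{definition}
A family $\F$ is \emph{p-consistent} if it is coherent to give probability 1 to
all its members. Such a family \emph{p-entails} $E|H$ if $P(E|H)=1$ in every
coherent extension of this assessment.
\end{definition}
We will use two elementary cases. If $AH\neq\emptyset$, $AH\subseteq BK$, and
$\no{B}K\subseteq\no{A}H$, then $A|H$ p-entails $B|K$ (\emph{inclusion}). If
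$ABH\neq\emptyset$, then $\{A|H,B|H\}$ is p-consistent and p-entails $AB|H$
(\emph{And}).

Let $\F=\{E_1|H_1,\ldots,E_n|H_n\}$. Given a constituent $\omega$, we denote by
$\F_\omega$ the set of members of $\F$ which are void at $\omega$. The
conjunction $\C(\F)$ of Gilio and Sanfilippo (2019) and its prevision $x(\F)$
are given by $x(\emptyset)=1$ and
\begin{equation}\label{EQ:GS}
\C(\F)(\omega)=\begin{cases}
0,&\text{if some $E_i|H_i$ is false at $\omega$},\\
x(\F_\omega),&\text{otherwise},
\end{cases}
\end{equation}
together with $x(\F)=\prev[\C(\F)|H_1\vee\cdots\vee H_n]$. This is a recursion,
because $\F_\omega\neq\F$ on $H_1\vee\cdots\vee H_n$. For $n=2$ and
$P(H_1\vee H_2)>0$ it gives McGee's formula
\[
x(\F)=\frac{P(E_1H_1E_2H_2)+P(E_1|H_1)P(\no{H}_1E_2H_2)
+P(E_2|H_2)P(E_1H_1\no{H}_2)}{P(H_1\vee H_2)}.
\]
The iterated conditional is the random quantity
\begin{equation}\label{EQ:ITER}
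(E|H)|\C(\F)=\C(\F\cup\{E|H\})+\mu\,(1-\C(\F)),
\end{equation}
where $\mu$ is its prevision. If it equals 1, then $\mu=1$ and
$\C(\F\cup\{E|H\})=\C(\F)$.

A \emph{ranking} is a linear ordering of atoms of a finite algebra. It
\emph{satisfies} $E|H$ if its first atom contained in $H$ is contained in $E$.
A ranking of all the atoms defines a coherent conditional probability with
values 0 and 1. Hence, if it satisfies all members of $\F$, it satisfies
everything that $\F$ p-entails.

Suppose that all $P(H_i)$ are positive. Let $X_1,X_2,\ldots$ be independent
draws from $P$; on a finite algebra the draws are atoms. We use $\Pr$ and $\ex$
for probability and expectation in this auxiliary scheme. Let $\Phi_\F$ be the
indicator that, for each $i$, the first draw in $H_i$ lies in $E_i$. Then
\begin{equation}\label{EQ:SEQ}
x(\F)=\ex\,\Phi_\F .
\end{equation}
Indeed, by conditioning on the first draw in $H_1\vee\cdots\vee H_n$ we see
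that the right side obeys the same recursion as $x(\F)$. This representation is
known (Kaufmann, 2009; for rankings see Flaminio, Gilio, Godo, \& Sanfilippo,
2023).

Finally, we need some standard facts on relative entropy (see Cover \& Thomas,
2006). Logarithms are natural. We set
$\kappa(r,s)=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$. Let $f\geq0$ with
$\ex f=1$, and let $B_1,\ldots,B_N$ be independent under $\Pr$. The data
processing inequality and the subadditivity of entropy give
\begin{equation}\label{EQ:SUPER}
\sum_{t=1}^N\kappa\big(\ex[f\ind_{B_t}],\Pr(B_t)\big)\leq\ex[f\log f].
\end{equation}
Moreover,
\begin{equation}\label{EQ:KL}
\kappa(r,s)\geq(\sqrt r-\sqrt s)^2,\qquad
\kappa(r,s)\geq r\log(1/s)-\log2 .
\end{equation}
For the first inequality, apply $r\log(r/s)\geq2r-2\sqrt{rs}$ to both terms of
$\kappa$. The second holds because binary entropy is at most $\log2$.

\section{Conjunctions which satisfy the deduction theorem}\label{SECT:ADM}
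In this section we state our requirements on a conjunction and derive their
first consequences. Let $P$ be a finitely additive probability on an algebra
$\A$. Until Section~\ref{SECT:TABLE}, all conditional events have antecedents
of positive probability.

\begin{definition}\label{DEF:ADM}
An \emph{admissible conjunction} on $(\A,P)$ assigns a number $c(\F)\in[0,1]$
to each family $\F$ of conditional events over $\A$, with $c(\emptyset)=1$, so
that
\begin{description}
\item[(C1)] $c(\{E|H\})=P(E|H)$;
\item[(C2)] $c(\F)=c(\F\cup\{E|H\})+c(\F\cup\{\no{E}|H\})$;
\item[(C3)] $c(\F\cup\{E|H\})=c(\F)$ whenever $\F$ is p-consistent, has one or
two members, and p-entails $E|H$.
\end{description}
\end{definition}
Condition (C1) is the thesis and (C2) is additivity. By (\ref{EQ:ITER}),
condition (C3) is what one direction of the deduction theorem says about
previsions. The function $x$ is admissible. This follows from (\ref{EQ:SEQ});
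see also Gilio and Sanfilippo (2020) for (C2), and Theorems 4 and 8 of Gilio et
al.\ (2018) for (C3).

\subsection{Rankings}
Let $\B$ be a finite subalgebra of $\A$, with $M$ atoms of positive
probability. Here rankings are orderings $\pi=(a_1,\ldots,a_M)$ of these atoms.
We identify a set of atoms with its disjunction.

\begin{lemma}\label{LEM:RANK}
If $c$ is admissible, there is a unique probability $Q$ on the rankings such
that $c(\F)=Q(\pi\text{ satisfies all members of }\F)$ for every $\F$ over
$\B$.
\end{lemma}
\begin{proof}
We call a family $\T$ over $\B$ \emph{complete} if it contains exactly one
member of each pair $\{E|H,\no{E}|H\}$. By (C2), $c$ vanishes on families which
contain such a pair, and $c(\F)=\sum_{\T\supseteq\F}c(\T)$, where the sum is
over complete families.

Let $\T$ be complete, with $c(\T)>0$. By (C1), no member of $\T$ has
probability zero. If $\F\subseteq\T$ and $E|H$ are as in (C3), then
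$c(\F\cup\{\no{E}|H\})=0$; hence $E|H\in\T$.

Fix $H$ and consider the events $E\subseteq H$ with $E|H\in\T$. They are not
impossible, and by inclusion they form an upward closed set. No two of them are
incompatible, since otherwise $\T$ would contain a conditional event and its
negation. By And, they are closed under conjunction. As $\T$ is complete, they
form an ultrafilter. Thus there is an atom $\gamma(H)\subseteq H$ such that
$E|H\in\T$ if and only if $\gamma(H)\subseteq E$. This atom has positive
probability. By inclusion,
\begin{equation}\label{EQ:ALPHA}
\gamma(K)\subseteq H\subseteq K\;\Longrightarrow\;\gamma(H)=\gamma(K).
\end{equation}
For $j=1,\ldots,M$ we set $a_j=\gamma(K_j)$, where
$K_j=\no{a}_1\cdots\no{a}_{j-1}$. If $a_j$ is the first of these atoms in $H$,
then $H\subseteq K_j$, and (\ref{EQ:ALPHA}) gives $\gamma(H)=a_j$. So $\T$
consists of the conditional events satisfied by $\pi=(a_1,\ldots,a_M)$, and we
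set $Q(\pi)=c(\T)$. The remaining rankings get probability zero. Uniqueness
holds because $\pi$ is the only ranking which satisfies
$a_1|K_1,\ldots,a_M|K_M$.
\qed
\end{proof}

By (\ref{EQ:SEQ}), the probability associated with $x$ is the law $Q_0$ of the
order in which the atoms first appear among the draws, that is
\begin{equation}\label{EQ:PL}
Q_0(a_1,\ldots,a_M)=\prod_{j=1}^M\frac{P(a_j)}{1-P(\{a_1,\ldots,a_{j-1}\})}.
\end{equation}
The next lemma is the inversion of Block and Marschak (1960).

\begin{lemma}\label{LEM:FLOW}
For every atom $a$ of positive probability and every set $S$ of other such
atoms, the probability $q(S,a)$ that $S$ is the set of predecessors of $a$ is
the same under $Q$ and under $Q_0$.
\end{lemma}
\begin{proof}
A ranking satisfies $a|\no{S}$ if and only if all predecessors of $a$ are in
$S$. By (C1), $\sum_{S'\subseteq S}q(S',a)=P(a|\no{S})$ under both
probabilities. These equations determine $q(S,a)$ by induction on $|S|$.
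\qed
\end{proof}

\subsection{Other admissible conjunctions}
It is known that choice probabilities do not determine the law of a ranking
(see Fishburn, 1998). The following construction gives many admissible
conjunctions.

\begin{lemma}\label{LEM:PERT}
Let $d$ be a measurable function of the draws, with $|d|\leq1$ and
$\ex[d\,|X_1,X_2]=0$, which changes sign when $X_1$ and $X_2$ are exchanged.
Then $c(\F)=\ex[(1+d)\Phi_\F]$ is admissible.
\end{lemma}
\begin{proof}
The function $1+d$ is a probability density. The identities in (C2) and (C3)
hold almost surely for $\Phi$, and so they hold for $c$. For (C1), let $U$ be
the event that $X_1$ or $X_2$ lies in $H$. Then $\Phi_{\{E|H\}}\ind_U$ is a
function of $(X_1,X_2)$, while $\Phi_{\{E|H\}}(1-\ind_U)$ is unchanged when
$X_1$ and $X_2$ are exchanged. Both are orthogonal to $d$.
\qed
\end{proof}

\begin{example}\label{EX:COINS}
Let $H$ and $A$ be independent events of probability $1/2$. Sentence (I)
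corresponds to $\F=\{A|H,A|\no{H}\}$, and $x(\F)=1/4$. We set
\begin{equation}\label{EQ:U}
u=H(X_1)H(X_2)\no{H}(X_3)\,\big(A(X_1)-A(X_2)\big)\big(2A(X_3)-1\big).
\end{equation}
Where $u\neq0$ we have $\Phi_\F=A(X_1)A(X_3)$. Hence
$\ex[u\Phi_\F]=\frac18\cdot\frac14\cdot\frac12=\frac1{64}$. By
Lemma~\ref{LEM:PERT} with $d=u$, there is an admissible conjunction with
$c(\F)=17/64$.
\end{example}

\section{Conjunction and independent experiments}\label{SECT:MAIN}
In this section we prove the main result and show that it is essentially sharp.

\subsection{The main result}
Let $c$, $\B$, and $Q$ be as in Lemma~\ref{LEM:RANK}. Let $\pi$ be the order of
first appearance of the atoms among the draws, and let $f=Q(\pi)/Q_0(\pi)$.
Then $c(\F)=\ex[f\Phi_\F]$ for all $\F$ over $\B$.

For $0\leq k<M$, let $\I_k$ be the $\sigma$-algebra generated by the draws up
to and including the one at which the $k$-th distinct atom appears; $\I_0$ is
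trivial. For $k\geq M$, let $\I_k$ be generated by all the draws. We denote by
$\pi_k$ the initial segment of $\pi$ of length $\min(k,M)$. Both $\pi_k$ and
$X_1,\ldots,X_k$ are $\I_k$-measurable. We set $f_k=\ex[f|\I_k]$, so that
$f_0=1$, and $f_k=f$ for $k\geq M$. Given $\I_k$, the remaining atoms are
ordered by fresh independent draws. Therefore
\[
f_k=Q(\pi_k)/Q_0(\pi_k),
\]
where $Q(\pi_k)$ and $Q_0(\pi_k)$ are the probabilities of the initial segment.

\begin{lemma}\label{LEM:ENT}
\emph{(i)} $\ex[f_k\log f_k]\leq\log k!$.\\
\emph{(ii)} If $\F$ is a family over $\B$ with at most $n$ members, whose
antecedents have probability at least $p$, then
$|\ex[(f_l-f_k)\Phi_\F]|\leq n(1-p)^k$ for all $l\geq k$.
\end{lemma}
\begin{proof}
For $k=0$ both claims are trivial. Let $m=\min(k,M)\geq1$, and let $S_k$ be the
set of atoms in $\pi_k$. For $|S|=m$, the probability that $S_k=S$ is
$\sum_{a\in S}q(S\setminus\{a\},a)$. By Lemma~\ref{LEM:FLOW}, $S_k$ has the
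same law under $Q$ and $Q_0$.

(i) By (\ref{EQ:PL}), the mean of $-\log Q_0(\pi_k)$, both under $Q$ and under
$Q_0$, is
\[
-\sum_{|S|<m}\;\sum_{a\notin S}q(S,a)\log\frac{P(a)}{1-P(S)}.
\]
Thus, if $h$ and $h_0$ are the entropies of $\pi_k$ under $Q$ and $Q_0$, we
have $\ex[f_k\log f_k]=h_0-h$. Let $h_*$ be the common entropy of $S_k$. As
$S_k$ is a function of $\pi_k$, we have $h\geq h_*$. As a set of $m$ atoms has
$m!$ orderings, we have $h_0\leq h_*+\log m!$.

(ii) Let $U$ be the event that some antecedent contains no atom of $S_k$. On
$U$ some antecedent contains none of the first $k$ draws, so that
$\Pr(U)\leq n(1-p)^k$. As $U$ depends only on $S_k$, we have
$\ex[f_l\ind_U]=\ex[f_k\ind_U]=\Pr(U)$. The function $\Phi_\F(1-\ind_U)$ is
$\I_k$-measurable, and hence orthogonal to $f_l-f_k$. What remains is the
difference of two numbers in $[0,\Pr(U)]$.
\qed
\end{proof}

The bound in (i) does not depend on $\B$. We can therefore apply it to an
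algebra which contains as many experiments as we like.

\begin{theorem}\label{THM:MAIN}
Let $c$ be an admissible conjunction on $(\A,P)$, and let $\A_1,\A_2,\ldots$ be
a finite or infinite sequence of mutually independent subalgebras of $\A$. For
each $t$, let $\F_t$ be a family of at most $n$ conditional events over $\A_t$,
whose antecedents have probability at least $p>0$. Then, with
$L=\lceil2/p\rceil$,
\[
\sum_t\big(c(\F_t)-x(\F_t)\big)^2\leq160\,n\,L\log L .
\]
\end{theorem}
\begin{proof}
It is enough to consider $t=1,\ldots,N$. Let $\B$ be the algebra generated by
the events which occur in $\F_1,\ldots,\F_N$. We write $\Phi_t$ for
$\Phi_{\F_t}$. Then
\begin{equation}\label{EQ:TELE}
c(\F_t)-x(\F_t)=\sum_{j\geq1}\Delta_{t,j},\qquad
\Delta_{t,j}=\ex[(f_{jL}-f_{(j-1)L})\Phi_t],
\end{equation}
where only finitely many terms are nonzero.

Fix $j$, and set $k=(j-1)L$, $l=jL$, and $\eta=ne^{-2(j-1)}$. As $pL\geq2$, we
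have $n(1-p)^k\leq\eta$. Lemma~\ref{LEM:ENT}(ii) gives
\begin{equation}\label{EQ:FIRST}
|\Delta_{t,j}|\leq\eta .
\end{equation}
Let $B_t$ be the event that $\Phi_t=1$ and some antecedent of $\F_t$ contains
none of $X_1,\ldots,X_k$. It depends only on the membership of the draws in
events of $\A_t$. Hence $B_1,\ldots,B_N$ are independent under $\Pr$. We set
\[
s_t=\Pr(B_t)\leq\eta,\qquad r_t=\ex[f_l\ind_{B_t}],\qquad
r_t'=\ex[f_k\ind_{B_t}].
\]
The difference $\Phi_t-\ind_{B_t}$ is a function of $X_1,\ldots,X_k$, and so it
is $\I_k$-measurable. Therefore $\Delta_{t,j}=r_t-r'_t$.

Let $b_t=|\sqrt{r_t}-\sqrt{s_t}|+|\sqrt{r'_t}-\sqrt{s_t}|$. We apply
(\ref{EQ:SUPER}), (\ref{EQ:KL}), and Lemma~\ref{LEM:ENT}(i) to $f_l$ and to
$f_k$. By the triangle inequality,
\begin{equation}\label{EQ:B}
\Big(\sum_tb_t^2\Big)^{1/2}\leq2\sqrt{\log l!}\,.
\end{equation}
We distinguish two cases: (a) $b_t\leq\sqrt\eta/2$; (b) $b_t>\sqrt\eta/2$.\\
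Case (a). We have
\[
|\Delta_{t,j}|=|\sqrt{r_t}-\sqrt{r'_t}|\,(\sqrt{r_t}+\sqrt{r'_t})
\leq b_t(2\sqrt\eta+b_t)\leq\tfrac52\sqrt\eta\,b_t .
\]
Case (b). By (\ref{EQ:FIRST}), $|\Delta_{t,j}|\leq\eta\leq2\sqrt\eta\,b_t$.\\
In both cases $|\Delta_{t,j}|\leq\frac52\sqrt\eta\,b_t$. As $L\geq2$, we have
$jL\leq L^j$ and $\log l!\leq j^2L\log L$. Then (\ref{EQ:B}) gives
\[
\Big(\sum_t\Delta_{t,j}^2\Big)^{1/2}\leq5\sqrt{\eta\log l!}
\leq5\sqrt{nL\log L}\;\,j\,e^{-(j-1)} .
\]
We sum over $j$, using (\ref{EQ:TELE}) and the triangle inequality. The
assertion follows because $\sum_{j\geq1}je^{-(j-1)}=(1-1/e)^{-2}$ and
$25(1-1/e)^{-4}<160$.
\qed
\end{proof}

Now let $\A_1,\A_2,\ldots$ be mutually independent copies of a finite algebra
with a probability. For a family $\F$ over $\A_1$, let $\F^{(t)}$ be its copy
over $\A_t$.

\begin{corollary}\label{COR:REP}
Let $c$ be admissible on the algebra generated by infinitely many such copies.
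If $c(\F^{(t)})$ does not depend on $t$, then $c(\F)=x(\F)$. If there are only
$N$ copies and they receive the same value, then $c(\F)=x(\F)+O(N^{-1/2})$,
with a constant which does not depend on $c$.
\end{corollary}
\begin{proof}
All terms of the sum in Theorem~\ref{THM:MAIN} are equal.
\qed
\end{proof}

In particular, suppose that every family over $\A_1$ receives the same value in
infinitely many copies. By (\ref{EQ:GS}), for every atom $\omega$ of $\A_1$ we
have
\[
c(\F\cup\{\omega|\Omega\})=P(\omega)\,\C(\F)(\omega).
\]
Thus the payoffs of Gilio and Sanfilippo, at the atoms of positive probability,
are recovered as conditional degrees of belief in the conjunction. Moreover, if
$E\in\A_1$ excludes all antecedents of $\F$, then
$c(\F\cup\{E|\Omega\})=P(E)\,c(\F)$. This is McGee's principle.

\begin{remark}
Condition (C3) cannot be omitted. Choose one member of each pair
$\{E|H,\no{E}|H\}$ at random, independently for different pairs and with the
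respective conditional probabilities. Let $c(\F)$ be the probability that all
members of $\F$ are chosen. Then (C1) and (C2) hold and copies are evaluated
alike. However, with the events of Example~\ref{EX:COINS}, the family
$\{AH|\Omega,A|\Omega\}$ receives $1/8$ instead of $1/4$.
\end{remark}

\subsection{Sharpness}
The first part of the next result shows that square summability, and hence the
rate $N^{-1/2}$, cannot be improved. The second shows that the bound must grow
at least like $1/p$.

\begin{theorem}\label{THM:SHARP}
\emph{(i)} Let $\F_1,\F_2,\ldots$ be independent copies of the family in
Example~\ref{EX:COINS}. For every real sequence $(\delta_t)$ with
$\sum_t\delta_t^2\leq128^{-2}$ there is an admissible conjunction on the
algebra generated by the copies such that $c(\F_t)=x(\F_t)+\delta_t$ for all
$t$.\\
\emph{(ii)} Let $0<p\leq1/1200$ and $N=\lfloor1/(1200p)\rfloor$. There are $N$
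independent experiments, families $\F_t$ of two conditional events over them
with antecedents of probability $p$, and an admissible conjunction such that
$c(\F_t)\geq x(\F_t)+1/100$ for all $t\leq N$.
\end{theorem}
\begin{proof}
(i) Let $u_t$ be the function (\ref{EQ:U}) for the $t$-th copy, and let
$\lambda_t=128\delta_t$. We use a Riesz product with imaginary coefficients, a
device of Salem and Zygmund (1947):
\[
d_N=\tfrac12\,\mathrm{Im}\prod_{t=1}^N(1+\mathrm{i}\lambda_tu_t).
\]
We have $|d_N|\leq\frac12\exp(\frac12\sum_t\lambda_t^2)<1$. Exchanging $X_1$
and $X_2$ changes the sign of every $u_t$, and hence of $d_N$. Given $X_1$ and
$X_2$, the $u_t$ are independent with mean zero, so that
$\ex[d_N|X_1,X_2]=0$. Lemma~\ref{LEM:PERT} gives an admissible conjunction on
the algebra of the first $N$ copies. These conjunctions extend one another,
because $u_{N+1}$ has mean zero and is independent of the first $N$ copies.
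Thus they define an admissible $c$ on the whole algebra. By independence,
\[
c(\F_t)-x(\F_t)=\tfrac12\lambda_t\,\ex[u_t\Phi_{\F_t}]=\delta_t .
\]

(ii) Let $G_t,H_t,A_t$, for $t\leq N$, be mutually independent events with
$P(G_t)=2p$ and $P(H_t)=P(A_t)=1/2$. We set
$\F_t=\{A_t|G_tH_t,\,A_t|G_t\no{H}_t\}$. The events
$G_t'=G_t\bigwedge_{s\neq t}\no{G}_s$ are pairwise incompatible. Let $v_t$ be
the function (\ref{EQ:U}) for $H_t$ and $A_t$, evaluated at the first three
draws which lie in $G'_t$. We set
\[
c(\F)=\ex\Big[\Phi_\F\prod_{t\leq N}(1+v_t)\Big].
\]
To verify (C1), expand the product and consider a term which contains $v_t$.
Condition on the positions of the draws in $G'_t$ and on the values of all
other draws. The other factors $v_s$ are then fixed, while the draws in $G'_t$
are independent with law $P(\cdot|G'_t)$. The argument of
Lemma~\ref{LEM:PERT}, applied to the first two of them, shows that the term is
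orthogonal to $\Phi_{\{E|H\}}$. So (C1) holds. In particular, the product is a
probability density, and (C2) and (C3) follow as before.

For $s\neq t$, the function $\Phi_{\F_t}$ ignores the draws in $G'_s$. The same
conditioning then gives $c(\F_t)-x(\F_t)=\ex[v_t\Phi_{\F_t}]$. With probability
at least $1-6pN\geq199/200$, the first three draws in $G_t$ all lie in $G'_t$.
Conditionally on this, $v_t\Phi_{\F_t}$ has mean $1/64$. Hence
$\ex[v_t\Phi_{\F_t}]\geq\frac{199}{200}\cdot\frac1{64}-\frac1{200}>\frac1{100}$.
\qed
\end{proof}

\section{Conjunction and invariance}\label{SECT:INV}
In this section we give two further uniqueness results. The first allows
dependence among the repetitions. The second allows zero probabilities.

\subsection{Stationary repetitions}
Let $(\Omega,\A,P)$ be a countably additive probability space, and let $\theta$
be an invertible measure preserving transformation, such as the shift of a
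stationary sequence of trials. We call $c$ \emph{stationary} if
$c(\theta^{-1}\F)=c(\F)$ for all $\F$. We recall that $\theta$ is \emph{weakly
mixing} if and only if $\theta\times\theta$ is ergodic, and that in this case
$\theta\times\theta$ is again weakly mixing (Walters, 1982, Chapter 1). It
follows that every finite or countable Cartesian power of a weakly mixing
transformation is ergodic.

\begin{theorem}\label{THM:MIX}
Let $P$ be atomless. Then $x$ is the only stationary admissible conjunction on
$(\A,P)$ if and only if $\theta$ is weakly mixing.
\end{theorem}
\begin{proof}
Here the draws are points of $\Omega$.

$(\Leftarrow)$. Let $c$ be stationary and admissible. Let $\F$ have $n$
members, with antecedents of probability at least $p>0$. By the ergodic theorem
on the space of sequences of draws,
$W_N=\frac1N\sum_{t=1}^N\Phi_{\theta^{-t}\F}$ tends to $x(\F)$ in probability.
Fix $k$ and $\varepsilon>0$, and let $B_N$ be the event
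$|W_N-x(\F)|>\varepsilon$. Let $f_k$ be the density of Lemma~\ref{LEM:ENT} for
the algebra generated by $\theta^{-1}\F,\ldots,\theta^{-N}\F$. By stationarity
and Lemma~\ref{LEM:ENT}(ii),
\[
|c(\F)-\ex[f_kW_N]|\leq n(1-p)^k .
\]
By (\ref{EQ:SUPER}) for a single event, (\ref{EQ:KL}), and
Lemma~\ref{LEM:ENT}(i),
\[
\ex[f_k\ind_{B_N}]\leq\frac{\log k!+\log2}{\log(1/\Pr(B_N))}
\longrightarrow0\quad(N\to\infty).
\]
Hence $|c(\F)-x(\F)|\leq\varepsilon+n(1-p)^k$ for all $\varepsilon$ and $k$, so
that $c(\F)=x(\F)$.

$(\Rightarrow)$. Suppose that $\theta\times\theta$ has an invariant set $Y$ of
probability strictly between 0 and 1. Let $\varphi$ be the indicator of $Y$
minus its mean. After exchanging the variables if necessary, $\varphi$ is not
almost surely a function of its second variable alone. Then
\[
d=\big(\varphi(X_1,X_3)-\varphi(X_2,X_3)\big)\,\varphi(X_4,X_5)
\]
is not almost surely zero, and it satisfies the hypotheses of
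Lemma~\ref{LEM:PERT}. The resulting admissible conjunction $c$ is stationary.

Assume that $c=x$. Given events $E_1,\ldots,E_5$ and $0<\varepsilon\leq1/5$,
choose a finite algebra which contains them and whose atoms have probability at
most $\varepsilon$. By the uniqueness in Lemma~\ref{LEM:RANK}, $d$ is
orthogonal to every function of the ranking $\pi$. Except with probability at
most $10\varepsilon$, the first five draws lie in distinct atoms, which are
then the first five atoms of $\pi$. Therefore
$|\ex[d\prod_{j=1}^5E_j(X_j)]|\leq10\varepsilon$. As $\varepsilon$ and the
$E_j$ are arbitrary, $d=0$ almost surely, which is a contradiction.
\qed
\end{proof}

\subsection{The payoff table and zero probabilities}\label{SECT:TABLE}
We now allow all antecedents $H\neq\emptyset$, and we regard conjunctions as
random quantities. A \emph{space} is a finite algebra $\B$ with a coherent
conditional probability on all its conditional events. Equivalently, the atoms
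are divided into ordered \emph{layers} and given positive weights $w(a)$, and
$P(E|H)$ is the share of $E$ in the weight of $H$, within the first layer which
meets $H$ (Coletti \& Scozzafava, 2002). A \emph{refinement} is an embedding of
one space in another which preserves conditional probabilities; isomorphisms
are included.

\begin{definition}
A \emph{payoff rule} assigns to each space and each family $\F$ over it a
random quantity $\D(\F)$ with values in $[0,1]$, with $\D(\emptyset)=1$, so that
\begin{description}
\item[(R1)] $\D(\{E|\Omega\})=E$;
\item[(R2)] the identities (C2) and (C3) hold for $\D$ at each atom;
\item[(R3)] under a refinement, the value of $\D(\F)$ at an atom of the finer
space is its value at the atom of the coarser space which contains it.
\end{description}
\end{definition}
Condition (R3) says that only logical relations and conditional probabilities
matter. This is much stronger than treating repetitions alike. On the other
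hand, we assume neither the thesis nor any value for a void conditional.

\begin{theorem}\label{THM:TABLE}
The conjunction $\C$ in (\ref{EQ:GS}) is the only payoff rule.
\end{theorem}
\begin{proof}
Let $\rho_0$ be the random ranking which respects the order of the layers and,
within each layer, orders the atoms by independent exponential times with rates
$w(a)$. The first atom in $H$ has law $P(\cdot|H)$, and by lack of memory the
relative order of the other atoms of $H$ then has its unconditional law. The
recursion (\ref{EQ:GS}) shows that $x(\F)$ is the probability that $\rho_0$
satisfies $\F$. Hence $\C(\F)(\omega)$ is the probability that $\rho_0$, with
$\omega$ moved to the front, satisfies $\F$. This gives (R1) and (R2) for $\C$,
while (R3) is clear from (\ref{EQ:GS}).

Conversely, let $\D$ be a payoff rule. As $\Omega|\Omega$ p-entails $H|H$, we
have $\D(\{\emptyset|H\})=0$. Thus the proof of Lemma~\ref{LEM:RANK} applies to
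$\F\mapsto\D(\F)(\omega)$, with rankings of all the atoms. By (R1), the
resulting random ranking begins with $\omega$.

Given a space $\B$, let $\B^*$ be obtained by adding an atom $*$ in a new last
layer. Let $\rho_\B$ be the random ranking associated with $*$, with $*$
deleted. By (R3), if $\B'$ refines $\B$, then $\rho_\B$ has the law of the
ranking induced by $\rho_{\B'}$, in which each coarse atom takes the place of
its first part. In particular, the law of $\rho_\B$ is invariant under
permutations of \emph{twins}, that is, of atoms with the same layer and weight.
This implies:
\begin{quote}
$(\dagger)$ Let the atom $b$ lie outside the event $A$. If some refinement does
not split $b$ and has $r$ twins of $b$ inside $A$, then $b$ precedes all atoms
of $A$ with probability at most $1/(r+1)$.
\end{quote}
Let $a$ lie in an earlier layer than $b$. We can add any number of twins of $b$
as new parts of $a$ without changing the conditional probabilities on $\B$. By
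$(\dagger)$, $\rho_\B$ respects the order of the layers with probability 1.

Next, for a large integer $m$, split each atom $a$, within its layer, into
$m_a=\lfloor mw(a)\rfloor$ pieces of weight $1/m$ and possibly a remainder of
smaller weight. Each piece can be split further so as to contain a twin of the
remainder. By $(\dagger)$, the remainder precedes all the pieces of $a$ with
probability at most $1/(m_a+1)$. By invariance, the order of the pieces is
uniformly distributed among the orders which respect the layers. The ranking
which it induces on $\B$ has the law of $\rho_0$ for the weights $m_a/m$.
Letting $m\to\infty$, we find that $\rho_\B$ has the law of $\rho_0$.

Finally, joining $*$ to a given atom $\omega$ defines a refinement of $\B$ into
$\B^*$. By (R3), $\D(\F)(\omega)$ is the probability that $\rho_0$, with
$\omega$ moved to the front, satisfies $\F$. Therefore $\D(\F)=\C(\F)$.
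\qed
\end{proof}

For a single conditional event the theorem gives
$\D(\{E|H\})=EH+P(E|H)\no{H}$. So, for payoff rules, even de Finetti's
convention that a called-off bet returns its price follows from the deduction
theorem.

\section{Countably many premises}\label{SECT:COUNT}
In this section we show that, under countable additivity, the conjunction
singled out above also satisfies the deduction theorem for countable families.
Let $\A$ be a $\sigma$-algebra on $\Omega$. By a \emph{$\sigma$-assessment} we
mean a coherent conditional probability, defined for all $E|H$ with
$H\neq\emptyset$, such that each $P(\cdot|H)$ is countably additive. A family
$\F$ \emph{$\sigma$-entails} $E|H$ if $P(E|H)=1$ for every $\sigma$-assessment
which gives probability 1 to all members of $\F$. This relation does not reduce
to finite subfamilies. For instance, given a partition $A_0,A_1,\ldots$, the
family $\{\no{A}_i|\Omega:i\geq1\}$ $\sigma$-entails $A_0|\Omega$, while none
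of its finite subfamilies does.

For countable $\F$ we define $x(\F)$ and $\C(\F)$ as the infima of $x(\G)$ and
$\C(\G)$ over the finite $\G\subseteq\F$. Then (\ref{EQ:GS}) still holds, and
$\C(\F)$ has prevision $x(\F)$ by monotone convergence. If $x(\F)>0$, the
iterated conditional is defined by (\ref{EQ:ITER}), and linearity gives
$\mu=x(\F\cup\{E|H\})/x(\F)$.

\begin{theorem}\label{THM:COUNT}
A countable family $\F$ $\sigma$-entails $E|H$ if and only if
$(E|H)|\C(\F)=1$ for every $\sigma$-assessment with $x(\F)>0$.
\end{theorem}
\begin{proof}
$(\Leftarrow)$. Let all members of $\F$ have probability 1. By additivity,
$x(\G)=1$ for all finite $\G\subseteq\F$, and so $x(\F)=1$. Then
$1=\mu=x(\F\cup\{E|H\})\leq P(E|H)$.

$(\Rightarrow)$. We first show that, if $x(\F')>0$ for a countable family $\F'$
and some $\sigma$-assessment, then some well-ordering of $\Omega$ satisfies all
members of $\F'$. The argument is a transfinite form of the consistency test of
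Adams (1975). For $\emptyset\neq\S\subseteq\F'$, let $H_\S$ be the disjunction
of the antecedents of $\S$, and let $B_\S\subseteq H_\S$ be the event that some
member of $\S$ is false. For finite nonempty $\G\subseteq\S$, the recursion
(\ref{EQ:GS}) gives
\[
P(B_\G|H_\S)\leq P(B_\G|H_\G)\leq1-x(\G)\leq1-x(\F').
\]
By countable additivity, $P(B_\S|H_\S)<1$; hence $H_\S\no{B}_\S\neq\emptyset$.
We now choose points by transfinite recursion. At each stage, let $\S$ consist
of the members of $\F'$ whose antecedents contain no earlier point, and choose
a point in $H_\S\no{B}_\S$. Each step removes at least one member from $\S$.
When $\S$ is empty, we append the remaining points in any well-order. This
proves the claim.

A well-ordering defines a $\sigma$-assessment, in which $P(\cdot|H)$ is the
unit mass at the first point of $H$. Hence, if $\F$ $\sigma$-entails $E|H$, no
well-ordering satisfies $\F'=\F\cup\{\no{E}|H\}$. Suppose that
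$\C(\F')(\omega)>0$ for some $\sigma$-assessment and some point $\omega$. Then
no member of $\F'$ is false at $\omega$, and $x(\F'_\omega)>0$. By the claim,
some well-ordering satisfies $\F'_\omega$. Moving $\omega$ to the front, we
obtain one which satisfies $\F'$, a contradiction. Therefore $\C(\F')=0$.
Passing to the limit in (C2), we get $\C(\F\cup\{E|H\})=\C(\F)$. If $x(\F)>0$,
it follows that $\mu=1$ and $(E|H)|\C(\F)=1$.
\qed
\end{proof}

\section{Concluding remarks}
We have shown that the deduction theorem of Gilio, Pfeifer, and Sanfilippo,
together with additivity and Adams's thesis, determines the conjunction of
conditionals with antecedents of positive probability, in any experiment whose
independent repetitions are evaluated alike. Deviations are possible in
isolated experiments, but for bounded $n$ and $1/p$ they must be square
summable, and this restriction is sharp. We have also determined when
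stationarity can replace independence on atomless spaces, derived the payoff
table under invariance under refinement, and extended the deduction theorem to
countably many premises under countable additivity.

The main result specifies the cost of rejecting McGee's formula in a repeatable
example such as (I). One must give up additivity, or one of the two instances
of the deduction theorem used in Lemma~\ref{LEM:RANK} (inclusion and And), or
the thesis for some conditional. That conditional may involve several
repetitions at once, since (C1) is assumed on the whole algebra which they
generate. It remains open whether the factor $\log L$ in
Theorem~\ref{THM:MAIN} can be removed.

\end{document}
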